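# Induction Heads Attain Bayes-Optimal Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Angelo et al. (2026) showed that a two-layer attention-only transformer implements a $(k+1)$-parameter family of smoothed estimators for order-$k$ Markov chains. We extend their theorem to every estimator that depends on the transition counts and the current context, and hence to the Bayes predictor of every prior. The extension is efficient in the sequence length $T$ for a class of *regular* rules. This class contains Jelinek–Mercer smoothing, interpolated Kneser–Ney smoothing, and the Bayes predictor of the hierarchical Dirichlet prior. For fixed order and vocabulary, two layers with $\mathrm{polylog}(T/\varepsilon)$ heads compute any regular rule to accuracy $\varepsilon$ on every sequence. Three layers, with a number of heads independent of $T$, reach error $\exp(-T^{1/d-o(1)})$, where $d$ is the number of free transition probabilities. The exponent $1/d$ is optimal for the class when the weights are polynomial in $T/\varepsilon$. By comparison, under the hierarchical prior every member of the earlier family has excess loss at least $1/(T\,\mathrm{polylog}\,T)$.

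## 1 Introduction

Transformers can infer a prediction rule from their prompt. The best understood circuit behind this ability is the *induction head*, which finds earlier occurrences of the current context and retrieves their successors (Olsson et al., 2022). On Markov chains, sharp induction heads compute empirical transition frequencies (Edelman et al., 2024; Nichani et al., 2024). Much is known about the depth and head count that this requires (N. Rajaraman et al., 2024; Ekbote et al., 2025).

Good prediction from a finite prompt also requires smoothing. D'Angelo et al. (2026, Proposition 3.1) proved that a two-layer circuit can weight partial context matches exponentially in their overlap, and can draw pseudo-counts from a beginning-of-sequence (BOS) token. A limit of their estimator is Bayes-optimal under a symmetric independent Dirichlet prior. They also consider a hierarchical Dirichlet prior, whose Bayes predictor has no simple closed form. There they show experimentally that their estimator beats additive smoothing, but its distance from the optimum is not determined. We therefore ask:

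> *Can attention alone compute the optimal smoothing rule when the contexts are coupled?*

**Contributions.** It can, in the same transformer model.

- **All count-based rules in two layers.** A wider first layer lets one induction head assign arbitrary weights to the match patterns. Several heads implement every count-based estimator exactly. Polylogarithmically many approximate every regular one (Theorem 3.1).
- **Fixed width in three layers.** With one more single-head layer, the number of heads depends on neither the length nor the accuracy. The error is stretched-exponentially small, with an exponent that is optimal for regular rules (Theorem 3.2).
- **A provable statistical gain.** The hierarchical Bayes predictor is regular (Proposition 4.1). No setting of the earlier estimator has excess loss below $T^{-1-o(1)}$ (Theorem 4.3).

Under the hierarchical prior, with vocabulary $V$ and $D=|V|^{k+1}$, the results compare as follows.

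| Circuit | Heads per layer | Excess loss over Bayes |
|---|---|---|
| D'Angelo et al. (2026), any parameters | $(k,1)$ | $\ge T^{-1}(\log T)^{-C}$ |
| Theorem 3.1(c) | $(D,\ \mathrm{polylog}\,T)$ | $\le T^{-A}$, for any fixed $A$ |
| Theorem 3.2(a) | $(3D,1,1)$ | $\le\exp(-cT^{1/d}/\log^2T)$ |

## 2 Preliminaries

Let $V=\{1,\dots,q\}$ with $q\ge2$, let $T>k\ge1$, and put
$$Z=V^{k+1},\qquad D=q^{k+1},\qquad d=D-q^k .$$
Note that $d\ge2$ and $D\le2d$. For $x\in V^T$, let $u$ be its last $k$ tokens and $u'$ its first $k$ tokens. Write $z_j=(x_{j-k},\dots,x_j)$ and define the counts
$$n_z=\#\{j: k<j\le T,\ z_j=z\},\qquad n_v=\sum_{m\in V}n_{(v,m)}\quad(v\in V^k).$$
A pair $(u,n)$ is *feasible* if it comes from some $x\in V^T$. One-hot vectors are denoted by $e_m$, $e_u$, $e_z$. Positive constants $c,C$ may change from line to line. They depend only on $q$, $k$ and the parameters fixed in the statement at hand, never on $T$ or $\varepsilon$.

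Put $(\partial n)_v=\sum_m(n_{(v,m)}-n_{(m,v)})$. Feasible counts satisfy
$$\partial n=e_{u'}-e_u,\qquad \mathbf 1^\top n=T-k. \tag{1}$$
The map $\partial$ is the incidence matrix of the connected de Bruijn graph on $V^k$. It has rank $q^k-1$, and $\partial\mathbf 1=0$. Hence
$$\mathcal N=\{\nu\in\mathbb R^Z:\partial\nu=0,\ \mathbf 1^\top\nu=0\}$$
has dimension $d$.

### 2.1 Disentangled Transformers

We use the disentangled transformer (Friedman et al., 2023; Nichani et al., 2024) with relative positional encodings (RPE), as specified by D'Angelo et al. Their model allows a fixed non-one-hot BOS embedding. We choose the zero vector and place it at position $0$. Thus the inputs are $h_0=0$ and $h_i=e_{x_i}$ for $1\le i\le T$.

A head with matrix $W$ and RPE vector $(r_0,\dots,r_T)$ outputs
$$\hat h_i=\sum_{j=0}^{i}\operatorname{softmax}_j\big(h_i^\top Wh_j+r_{i-j}\big)\,h_j .$$
Each layer appends its head outputs to $h_i$. There are no MLPs or normalization layers. The output is $\mathcal T(x)=W_Oh_T$, which is read directly as a distribution, as in their construction. The *shape* of a transformer is its list of head counts.

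Two facts are used throughout.

- **(F1)** All hidden coordinates lie in $[0,1]$, and $h_0=0$ in every layer. For $i\ge1$, the constant $1=\mathbf 1^\top e_{x_i}$ is a linear function of $h_i$.
- **(F2)** Fix a shape and a bound $U\ge2$ on the parameters. Changing each parameter by at most $\xi$ changes the output by at most $U^C\xi$.

Fact (F2) follows by induction over the layers from (F1), since softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$.

### 2.2 In-Context Prediction of Markov Chains

**Generative process.** A kernel $(\pi_v)_{v\in V^k}$ is drawn from a prior. The first $k$ tokens are uniform. Each later token is drawn from the row indexed by the preceding $k$ tokens.

**Priors.** In a *Dirichlet mixture with bound $\eta$*, one first draws a positive array $(a_z)_{z\in Z}$ from an arbitrary law with row sums $a_v=\sum_ma_{(v,m)}\le\eta$. The rows $\pi_v\sim\mathrm{Dir}(a_{(v,\cdot)})$ are then drawn independently. A deterministic array gives the independent Dirichlet prior.

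The *hierarchical Dirichlet prior* (cf. MacKay and Peto, 1995) draws $\pi_{()}\sim\mathrm{Dir}(\eta_0\mathbf 1)$. Level by level, it then draws conditionally independent rows
$$\pi_{(v_1,\dots,v_l)}\sim\mathrm{Dir}\big(\eta_l\,\pi_{(v_2,\dots,v_l)}\big),\qquad 1\le l\le k .$$
It is a Dirichlet mixture with bound $\eta_k$.

**Bayes predictor.** The last-token log loss is minimized by $F^*(x)(m)=\mathbb P(x_{T+1}=m\mid x)$. The excess loss of a predictor $F$ is
$$\mathcal E_T(F)=\mathbb E\,\mathrm{KL}\big(F^*(x)\,\|\,F(x)\big).$$

## 3 Induction Heads as General Smoothers

### 3.1 Main Result

Let $M(u,v)\subseteq[k]$ be the set of lags at which the contexts $u$ and $v$ agree. Put $N_M(m)=\sum_{v:M(u,v)=M}n_{(v,m)}$ and $N_M=\sum_mN_M(m)$. The theorem of D'Angelo et al. states that shape $(k,1)$ implements
$$F(m)=\frac{e^\kappa/q+\sum_Mw(M)N_M(m)}{e^\kappa+\sum_Mw(M)N_M} \tag{2}$$
for the product weights $w(M)=\exp\sum_{i\in M}\beta_i$. Their proof sends some parameters to infinity. Accordingly, we say that a shape *implements $F$ exactly* if $F$ is a limit of transformers of that shape.

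For finite parameters, we say that $\mathcal T$ *$\varepsilon$-implements* $F$ if, for every $x\in V^T$, the output $\mathcal T(x)$ is a probability vector and
$$\mathcal T(x)(m)\ge(1-\varepsilon)F(x)(m)\qquad\text{for all }m.$$
We always take $0<\varepsilon\le1/2$. The total variation error is then at most $\varepsilon$. The log loss exceeds that of $F$ by at most $2\varepsilon$, for every sequence and every next token.

**Definition (Count rules and regular rules).** A *count rule* is a map $F$ from feasible pairs $(u,n)$ to distributions on $V$. For $0<\delta\le1$, let
$$\Omega_\delta=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>1/2,\ |\operatorname{Im}\zeta|<\delta\operatorname{Re}\zeta\}.$$
The rule is *$(\delta,B)$-regular* if, for every $u$, $m$ and $S\subseteq Z$, there is a holomorphic function $f$ on $\Omega_\delta^S$ with $|f|\le B$ such that
$$F(u,n)(m)=f(n_S)\quad\text{whenever }(u,n)\text{ is feasible and }\operatorname{supp}n=S.$$

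A regular rule may depend arbitrarily on which transitions have been seen. It must vary smoothly under relative changes of the positive counts. We will use the inclusion
$$\{\zeta:|\zeta-t|\le\delta t/4\}\subset\Omega_\delta\qquad(t\ge1). \tag{3}$$

**Theorem 3.1 (Two layers).**

(a) Shape $(D,1)$ implements (2) exactly, for every $\kappa\in\mathbb R$ and every $w:2^{[k]}\to[0,\infty)$.

(b) Shape $(D,H)$ with $H=q^{2k}(T+1)^d$ implements every count rule exactly.

(c) Fix $\delta$ and $B$. Every $(\delta,B)$-regular rule is $\varepsilon$-implemented by a transformer of shape $(D,H)$ with $H\le C\log^{3D+1}(T/\varepsilon)$.

**Theorem 3.2 (Three layers).**

(a) Fix $\delta$ and $B$, and suppose that
$$\log(1/\varepsilon)\le c\,T^{1/d}/\log^2T.$$
Then every $(\delta,B)$-regular rule is $\varepsilon$-implemented by a transformer of shape $(3D,1,1)$ with parameters bounded by $(T/\varepsilon)^C$.

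(b) Conversely, fix a shape of any depth and a number $A\ge1$, and let $T$ be large. Suppose that every $(1,1)$-regular rule is $\varepsilon$-implemented in that shape with parameters bounded by $(T/\varepsilon)^A$. Then $\log(1/\varepsilon)\le CT^{1/d}$.

Theorem 3.1(a) already contains the earlier estimator and removes its product constraint. Section 4 identifies the regular rules of statistical interest. The converse in Theorem 3.2(b) is proved in Appendix C.3.

### 3.2 Proof of Theorems 3.1 and 3.2(a)

We specify the layers in order. For the approximate statements, we first construct an output within $\varepsilon/(2q)$ of $F$ in each coordinate. Section 3.2.4 turns it into an $\varepsilon$-implementation.

#### 3.2.1 Layer 1: Window Heads and Table Heads

Both kinds of head report a number through the attention mass that they put on BOS. At a position $i\ge1$ this mass equals $1-\mathbf 1^\top\hat h_i$, so it is linear in the residual stream.

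**Window heads.** Let $L$ be large. For $a\in\{1,\dots,D\}$, set $W=\mathbf 1g^\top$ with $g_m=\log(m/a)-L$. Set $r_\ell=\ell\log(q+1)$ for $\ell\le k$, and $r_\ell=-L$ for $\ell>k$.

At a position $i>k$, multiply all unnormalized attention weights by $e^L$. Then BOS has weight $1$. The last $k+1$ tokens have total weight $s(z_i)/a$, where
$$s(z_i)=\sum_{\ell=0}^k(q+1)^\ell x_{i-\ell}.$$
Every other token has weight at most $qe^{-L}$. The BOS mass is therefore
$$\frac a{a+s(z_i)}+O(Te^{-L}).$$
The function $s$ is positive and injective on $Z$, so the Cauchy matrix $\big(1/(a+s(z))\big)_{a,z}$ is invertible. Hence a fixed linear map of the residual stream returns $e_{z_i}+O(Te^{-L})$ at every $i>k$. This map returns $0$ at BOS and is bounded at positions $1,\dots,k$.

**Table heads.** These are used only in Theorem 3.2. Given $b_1,\dots,b_T\in[1/3,2/3]$, set $W=0$, $r_0=0$ and
$$e^{r_i}=\frac{b_i}{1-b_i}\sum_{\ell<i}e^{r_\ell}.$$
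The BOS mass at position $i$ is exactly $b_i$, and $|r_i|\le2T$. Reading out $6U(b_i-1/2)$ shows that one head can write any prescribed number in $[-U,U]$ at each position $i\ge1$. The same linear readout gives $0$ at BOS.

#### 3.2.2 Layer 2: Weighted Counting

Choose positive weights $w_z(u)$. Since $u$ is a suffix of $z_T$, a bilinear form in $e_{z_T}$ and $e_{z_j}$ can give each key $j>k$ the score $\log w_{z_j}(u)$. Set the RPE to $-L$ at lags $T-k,\dots,T-1$ and to $0$ elsewhere. This suppresses positions $1,\dots,k$ and leaves BOS with score $0$.

As $L\to\infty$, a linear function of the head output at position $T$ tends to
$$\frac{\sum_zw_z(u)n_ze_z}{1+w(u)\cdot n}. \tag{4}$$
Zero weights are obtained by a further limit. Thus shape $(D,H)$ exactly implements every map
$$b(u)+\sum_{h=1}^H\frac{\sum_zw_{h,z}(u)\,n_z\,b_{h,z}}{1+w_h(u)\cdot n},\qquad w_h\ge0,\quad b(u),\,b_{h,z}\in\mathbb R^V. \tag{5}$$

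**Proof of Theorem 3.1(a).** Take $H=1$, $w_{(v,m)}(u)=e^{-\kappa}w(M(u,v))$, $b(u)=\mathbf 1/q$ and $b_{(v,m)}=e_m-\mathbf 1/q$. Then (5) equals (2). ∎

Next fix $u_0\in V^k$, $b\in\mathbb R^V$ and $w\ge0$. Give one head the weights $\mathbb I\{u=u_0\}\,w$ and the values $-b$, and add $\mathbb I\{u=u_0\}\,b$ to the constant term. This contributes the *atom*
$$\mathbb I\{u=u_0\}\,\frac b{1+w\cdot n}. \tag{6}$$

**Proof of Theorem 3.1(b).** By (1), each $u_0$ has $J\le q^k(T+1)^d$ feasible count vectors. Let the entries of $w$ be distinct powers of $T+1$, so that $w\cdot n$ is injective. The Cauchy determinant shows that the functions $1/(1+w\cdot n/a)$, $1\le a\le J$, span all functions on these vectors. Sum the resulting atoms over $u_0$. ∎

Part (c) rests on the following lemma.

**Lemma 3.3 (Few fractions suffice).** Let $f$ be holomorphic on $\Omega_\delta^S$ with $|f|\le B$, and put $\lambda=\log(T/\varepsilon)$. There is a real linear combination of at most $C\lambda^{3D+1}$ functions $1/(1+w\cdot n)$, with $w\in[0,1]^S$, that is within $\varepsilon/(4q)$ of $\operatorname{Re}f(n)$ on
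$$\{n\in[1,T]^S:\mathbf 1^\top n\le T\}.$$

*Proof.* **Step 1: a polynomial in small powers.** Let $p=\lceil C\lambda^2\rceil$, $\tau=1/(Dp)$ and $\phi(t)=(1+t)^{-\tau}$. The interval $I=\phi([1,T])$ lies in $[1/e,1]$. Its length is between $c\tau$ and $\tau\log(1+T)$.

Suppose that $\xi\in\mathbb C$ satisfies $|\xi-\phi(t)|\le\tau\delta/100$ for some $t\in[1,T]$. Then $|\log(\xi/\phi(t))|\le\tau\delta/18$, and so
$$\big|\xi^{-1/\tau}-1-t\big|\le(1+t)(e^{\delta/18}-1)\le\delta t/4 .$$
By (3), $f$ is holomorphic and bounded by $B$ in the variables $\phi(n_z)$, on the product of the $\tau\delta/100$-neighbourhoods of $I$.

Rescale $I$ to $[-1,1]$. Each neighbourhood then contains the Bernstein ellipse of parameter $\rho=1+c/\log T$. A function that is holomorphic and bounded by $B$ in this ellipse has $j$-th Chebyshev coefficient at most $2B\rho^{-j}$ (Trefethen, 2013, Theorem 8.1). Applying this in each variable bounds the tensor coefficients by $2^DB\rho^{-|j|}$.

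Truncate at degree $p$ in each variable and take real parts. The resulting polynomial $P$ in $(\phi(n_z))_{z\in S}$ has error at most
$$C(\log T)^D\rho^{-p}\le\varepsilon/(8q).$$
The rescaling has coefficients $O(p)$, and the absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. So the absolute monomial coefficients of $P$ sum to at most $e^{Cp\log p}$.

**Step 2: each monomial is an average of heads.** Every monomial has the form $\prod_z(1+n_z)^{-t_z}$ with $t_z\ge0$ and $\sum_zt_z\le1$. Put $t_0=1-\sum_zt_z$. Take independent variables $G_i\sim\mathrm{Gamma}(t_i,1)$ for $i\in S\cup\{0\}$, with $G_i=0$ when $t_i=0$.

Their sum $G$ is standard exponential and is independent of $\omega=(G_z/G)_{z\in S}$. Consequently
$$\prod_z(1+n_z)^{-t_z}=\mathbb E\,e^{-G\,\omega\cdot n}=\mathbb E\,\frac1{1+\omega\cdot n}.$$
This is the Markov–Krein identity (Cifarelli and Regazzini, 1990), with the gamma proof of Vershik et al. (2001). It follows that
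$$P=\int\frac{d\mu(w)}{1+w\cdot n}$$
for a signed measure $\mu$ on $[0,1]^S$ of total variation $\|\mu\|\le e^{Cp\log p}$.

**Step 3: discretization.** Let $J=\lceil\log_2T\rceil$. Split $[0,1]$ into $[0,2^{-J}]$ and the intervals $(2^{-j-1},2^{-j}]$ for $0\le j<J$. On a product box with centre $\bar w$,
$$|(w-\bar w)\cdot n|\le\tfrac13\bar w\cdot n+\tfrac12\le\tfrac12(1+\bar w\cdot n).$$
By the geometric series, $1/(1+w\cdot n)$ is within $2^{-r}$ of a polynomial of degree $r$ in $w$ on the closed box.

By Carathéodory's theorem, the positive and negative parts of $\mu$ on the box can each be replaced by a positive measure on the closed box with at most $(r+1)^D+1$ atoms and the same moments up to degree $r$. Doing this on all boxes changes the integral by at most $2^{1-r}\|\mu\|$. For $r=\lceil Cp\log p\rceil$, this is at most $\varepsilon/(8q)$. The total number of atoms is at most $C(J+1)^Dr^D\le C\lambda^{3D+1}$. ∎

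**Proof of Theorem 3.1(c).** Apply Lemma 3.3 for each $u_0$, $m$ and $S$, and multiply the resulting combination by
$$\mathbb I\{\operatorname{supp}n=S\}=\prod_{z\notin S}\mathbb I\{n_z=0\}\prod_{z\in S}\big(1-\mathbb I\{n_z=0\}\big).$$
This indicator is a signed sum of at most $2^D$ indicators $\mathbb I\{n_R=0\}$ with $R\subseteq Z$. Moreover,
$$\frac{\mathbb I\{n_R=0\}}{1+w\cdot n}=\lim_{t\to\infty}\frac1{1+(w+t\mathbf 1_R)\cdot n}.$$
Hence a limit of sums of $C\lambda^{3D+1}$ atoms (6) is within $\varepsilon/(4q)$ of $F$. There are finitely many inputs, so some finite choice of parameters has error at most $\varepsilon/(2q)$. Section 3.2.4 completes the proof. ∎

#### 3.2.3 Layer 3: Local Polynomial Evaluation

We now prove Theorem 3.2(a). Use a single second-layer head with $w\equiv1$. By (4), the vectors $n$ and $e_u$ are linearly available at position $T$, with error $O(T^2e^{-L})$. We treat them as exact until the last step.

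Using $D+q^k+q\le2D$ table heads, store at each position the coefficients of a linear form in $(n,e_u)$ and a value in $\mathbb R^V$. One third-layer head can then take the softmax of these forms and average the values. It remains to choose the table.

**Cells.** Let $R=\delta/(16d)$ and $\rho=1+R$. The *bin* of an integer $N\ge0$ is the number of $i\ge1$ with $\rho^{i-1}\le N$. A *cell* is a nonempty set of feasible pairs obtained by fixing $u$, $u'$ and the bin of every $n_z$. There are at most $C(\log T)^D$ cells.

For the cell $Q$ with data $u_Q$, $u_Q'$ and bins $(j_z)$, put
$$\ell_Q(u,n)=\mathbb I\{u=u_Q\}+\mathbb I\{u'=u'_Q\}+\sum_z\sum_{i=1}^{j_z}\Big(n_z-\lceil\rho^{i-1}\rceil+\tfrac12\Big).$$
By (1), this is linear in $(n,e_u)$. Each inner summand is at least $1/2$ if $n_z\ge\rho^{i-1}$, and at most $-1/2$ otherwise. So the cell containing $(u,n)$ maximizes $\ell_Q$ with margin at least $1/2$, and its score is at least $2$.

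**Coordinates on a cell.** All count vectors in $Q$ have the same support $S$. Fix one of them, $n^Q$, and put $y_z=n_z/n_z^Q-1$ for $z\in S$. On $Q$ we have $|y_z|\le R$. Since $n-n^Q\in\mathcal N$, the vectors $y$ span a space of dimension at most $d$.

In a basis matrix of this space, choose a maximal square submatrix whose determinant has the largest absolute value. By Cramer's rule, its row set $I$ satisfies $|I|\le d$ and $y=Xy_I$, where all entries of the matrix $X$ lie in $[-1,1]$.

Put $s_z=\tanh(y_z/2)$ for $z\in I$. For complex $s$ with all $|s_z|\le R$, we have $|y_z|\le4R$ on $I$. Every coordinate of $Xy_I$ then has modulus at most $\delta/4$. By (3), each coordinate of $F$ on $Q$ agrees with a holomorphic function of $s$ that is bounded by $B$ on this polydisc.

On $Q$ itself, $|s_z|\le R/2$. Truncate the Taylor series at degree $p$ in each variable and take real parts. By Cauchy's estimates, the resulting $\mathbb R^V$-valued polynomial $P_Q$ has error at most $C2^{-p}$ on $Q$. Its absolute coefficients sum to at most $e^{Cp}$. Choose $p=\lceil C\log(1/\varepsilon)\rceil$, so that the error is at most $\varepsilon/(6q)$.

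**Softmax weights form the Bernstein basis.** Let $\xi_1,\dots,\xi_p$ be independent signs with mean $s=\tanh(y/2)$. The probability that exactly $i$ of them are positive is $\binom pie^{iy}/(1+e^y)^p$. Conditioning $s^j=\mathbb E[\xi_1\cdots\xi_j]$ on this number writes $s^j$, for $j\le p$, in this basis with coefficients in $[-1,1]$.

Taking products over $I$ gives values $b_{Q,i}$ with $\|b_{Q,i}\|_\infty\le e^{Cp}$ such that
$$P_Q(s)=\sum_{i\in\{0,\dots,p\}^I}b_{Q,i}\operatorname{softmax}_i(\sigma_{Q,i}),\qquad \sigma_{Q,i}=\sum_{z\in I}\Big(i_zy_z+\log\tbinom p{i_z}\Big).$$

**Filling the table.** Assign one position to each pair $(Q,i)$, with score $\Lambda\ell_Q+\sigma_{Q,i}$ and value $b_{Q,i}$. Unused positions get score and value zero, as BOS does. The number of positions needed is at most
$$C(\log T)^D(p+1)^d\le C\big(\log^2T\,\log(1/\varepsilon)\big)^d.$$
This is at most $T$ if the constant $c$ in the theorem is small enough.

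On every feasible input, $|\sigma_{Q,i}|\le dp(T+1)$ and $\sigma_{Q,0}=0$. The attention mass outside the correct cell is therefore at most
$$(T+1)\exp\big(-\Lambda/2+dp(T+1)\big).$$
With $\Lambda=CpT$, it changes the output by at most $\varepsilon/(6q)$.

All table entries are bounded by $(T/\varepsilon)^C$. Hence the errors in $n$ and $e_u$ change the output by at most $(T/\varepsilon)^Ce^{-L}$. A choice $L=O(\log(T/\varepsilon))$ makes this at most $\varepsilon/(6q)$. The total error is at most $\varepsilon/(2q)$, and all parameters are bounded by $(T/\varepsilon)^C$.

#### 3.2.4 Output Layer

Let $G$ be a linear readout with $\|G-F\|_\infty\le\varepsilon/(2q)$. Then
$$\tilde G=G+(1-\mathbf 1^\top G)\,\mathbf 1/q$$
has coordinate sum $1$ and is within $\varepsilon/q$ of $F$. It follows that
$$\mathcal T=(1-\varepsilon)\tilde G+\varepsilon\mathbf 1/q$$
is a probability vector with $\mathcal T\ge(1-\varepsilon)F$. By (F1), both affine operations can be absorbed into $W_O$. This completes the proofs of Theorems 3.1 and 3.2(a). ∎

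## 4 Relation to Classical and Bayesian Smoothing

We first show that familiar smoothers and the hierarchical Bayes predictor are regular. We then measure how far the estimator (2) is from the optimum.

### 4.1 Classical Interpolation

Let $N_i(m)$ be the sum of $n_{(v,m)}$ over the contexts $v$ that share their last $i$ tokens with $u$, and let $N_i=\sum_mN_i(m)$. Start from the uniform distribution $p_{-1}$, and set $p_i=p_{i-1}$ when $N_i=0$. Otherwise, the standard recursions are (see Chen and Goodman, 1999)
$$p_i(m)=\lambda_i\frac{N_i(m)}{N_i}+(1-\lambda_i)p_{i-1}(m),\qquad p_i(m)=\frac{N_i(m)+b_i\,p_{i-1}(m)}{N_i+b_i}.$$
The first, with fixed $\lambda_i\in[0,1]$, is Jelinek–Mercer smoothing. The second is Dirichlet interpolation if $b_i>0$ is fixed. It is Witten–Bell smoothing if $b_i$ is the number of distinct successors.

Interpolated Kneser–Ney smoothing subtracts a fixed discount in $[0,1]$ from each positive $N_k(m)$. It redistributes that mass according to continuation counts, which are determined by $\operatorname{supp}n$.

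Once the support is fixed, all case distinctions and all counts of distinct tokens are constant. Every nonempty sum of coordinates of a point of $\Omega_1^S$ lies in $\Omega_1$. Its real part therefore exceeds $1/2$, and its modulus is at most $\sqrt2$ times its real part. All the ratios above are thus holomorphic and bounded. These four rules are $(1,C)$-regular, and Theorems 3.1 and 3.2 apply to them.

### 4.2 Bayes-Optimal Smoothing

Under any prior, the likelihood depends on $x$ only through $n$. So $F^*$ is always a count rule. For Dirichlet mixtures more is true.

**Proposition 4.1 (Bayes predictors are regular).** For every Dirichlet mixture with bound $\eta$, the Bayes predictor is $(\delta,3)$-regular with $\delta=\min\{1,\,1/(6\eta q^k)\}$.

The proof is in Appendix C.1. It uses no closed form for the posterior, and the constants do not depend on the mixing law. Since an $\varepsilon$-implementation of $F^*$ has excess loss at most $2\varepsilon$, we obtain the following.

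**Corollary 4.2 (Bayes-optimal transformers).** For every prior, a two-layer shape with $O(T^d)$ heads implements $F^*$ exactly. For every Dirichlet mixture with bound $\eta$, including the hierarchical prior, the following hold for large $T$.

(a) For each fixed $A$, some two-layer transformer with $O(\log^{3D+1}T)$ heads has $\mathcal E_T\le T^{-A}$.

(b) Some transformer of shape $(3D,1,1)$ has $\mathcal E_T\le\exp(-cT^{1/d}/\log^2T)$.

### 4.3 The Limits of Soft Context Matching

Call a count rule an *$H$-head counting circuit* if, for each $u$, it is a constant plus a sum of $H$ ratios of affine functions of $n$, with denominators positive on feasible counts. Every count rule of the form (5) is such a circuit. The estimator of D'Angelo et al., with or without BOS, has $H=1$.

**Theorem 4.3 (Lower bound under the hierarchical prior).** Fix $\eta_0,\dots,\eta_k>0$. For large $T$ and $1\le H\le c\log T/\log\log T$, every $H$-head counting circuit $F$, and every limit of such circuits, satisfies
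$$\mathcal E_T(F)\ge T^{-1}(\log T)^{-CH}.$$

The proof is in Appendix C.2. The parameters of the circuit may depend on $T$ and on the prior. For each fixed $A>1$, a counting circuit therefore needs $\Omega(\log T/\log\log T)$ heads to reach excess loss $T^{-A}$. Within this class, the head count in Corollary 4.2(a) is optimal up to the power of the logarithm.

The bound is nearly attained with $H=1$. The add-one rule is a limit of (2) with product weights. Given the initial context, it assigns to a sequence the probability
$$\prod_v\binom{n_v+q-1}{q-1}^{-1}\frac{\prod_mn_{(v,m)}!}{n_v!}\ \ge\ T^{-d}\sup_\pi\prod_{v,m}\pi_v(m)^{n_{(v,m)}}.$$
By the chain rule for KL divergence, its excess losses at lengths below $T$ sum to at most $d\log T$. Hence, for at least half of the lengths $t$ in each large dyadic interval, the optimal excess loss of the earlier family is $t^{-1+o(1)}$.

## 5 Conclusions

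Two attention-only layers can express every count-based predictor for a Markov chain. For regular rules, which include the usual interpolated smoothers and the hierarchical Bayes predictor, polylogarithmically many heads suffice. A third layer makes the head count independent of the length. Under the hierarchical prior, this lowers the excess loss from at least $T^{-1-o(1)}$ for soft context matching to $\exp(-T^{1/d-o(1)})$.

## A Overview and Limitations

Appendix B discusses earlier work and the origin of our tools. Appendix C proves Proposition 4.1, Theorem 4.3 and Theorem 3.2(b).

**Limitations.**

- The results concern representation and say nothing about training.
- The larger class of estimators costs $\Theta(q^{k+1})$ first-layer heads in place of $k$. The constants and exponents grow quickly with $q$ and $k$, so the rates are asymptotic in $T$.
- The three-layer model has fixed width, but it stores a table in its length-$T$ positional vectors.
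- Theorem 4.3 covers counting circuits and does not cover all two-layer transformers.
- Theorem 3.2(b) concerns the class of regular rules. The Bayes predictor of a particular prior might be easier.
- We do not determine the optimal values of $\beta$ and $\kappa$, which D'Angelo et al. leave open.

## B Related Work

**Markov chains and induction heads.** Edelman et al. (2024), Nichani et al. (2024), N. Rajaraman et al. (2024) and Ekbote et al. (2025) construct circuits for empirical transition frequencies. The closest work is D'Angelo et al. (2026). We take from it the model, the hierarchical task, the mask counts, and the use of BOS as a source of pseudo-counts.

**Bayesian prediction for structured sources.** Zhou et al. (2026) implement context-tree weighting of maximal order $k$ with $k+2$ layers, using feed-forward blocks. Theorem 3.1(b) covers that predictor with two attention-only layers, at a width polynomial in $T$. Feder and Urbanke (2026) compare trained transformers with Bayes predictors for coupled transition rows. They attribute the final estimation step to the feed-forward network. Our constructions carry out that step with attention.

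**Heads as rational functions.** The linear-fractional form of a head is used to study Boolean functions by Hsu and Xu (2026), R. Rajaraman et al. (2026) and Viswanathan et al. (2026). Our Cauchy-matrix steps use the same idea as the partial-fraction interpolation of R. Rajaraman et al. That idea spends one head per input value, and Lemma 3.3 is what reduces the number to a polylogarithm. The zero-and-pole argument in Appendix C.2 is in the tradition of Newman (1964).

**Attention as a lookup device.** Reading a number from the BOS attention mass appears in Weiss et al. (2021). Geometric weights on a window are used by N. Rajaraman et al. (2024) and Ekbote et al. (2025). Petrov et al. (2024) and Hu et al. (2025) approximate functions by attending to stored anchors. Our third layer selects a cell in a similar way, and then uses the softmax weights inside the cell as a polynomial basis of high degree. The converse in Appendix C.3 is a metric entropy argument in the style of Kolmogorov and Tikhomirov (1959).

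## C Proofs for Bayesian Smoothing and Lower Bounds

### C.1 Proof of Proposition 4.1

Fix $u$, $m$ and $S$. Let $S'$ be the set of contexts $v$ such that $(v,m')\in S$ for some $m'$. Extend $\zeta\in\Omega_\delta^S$ by zero outside $S$, and write $\zeta_v$ for its row sums. Then $\zeta_v\in\Omega_\delta$ for $v\in S'$. Define
$$\mathcal L(\zeta,a)=\prod_{z\in S}\frac{\Gamma(\zeta_z+a_z)}{\Gamma(\zeta_z)\Gamma(a_z)}\ \prod_{v\in S'}\frac{\Gamma(\zeta_v)\Gamma(a_v)}{\Gamma(\zeta_v+a_v)} .$$
At $\zeta=n$, this is the marginal likelihood of $a$ up to a factor independent of $a$. By conjugacy, $F^*(u,n)(m)=f(n_S)$, where
$$f(\zeta)=\frac{\mathbb E_a\Big[\mathcal L(\zeta,a)\,\dfrac{\zeta_{(u,m)}+a_{(u,m)}}{\zeta_u+a_u}\Big]}{\mathbb E_a\,\mathcal L(\zeta,a)} .$$

The inner fraction has modulus at most $\sqrt2$. For $z$ in row $v$,
$$\Gamma(a_v)/\Gamma(a_z)\le\Gamma(1+a_v)/\Gamma(1+a_z)\le C.$$
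Also $1/\Gamma$ is bounded on $(0,\eta]$. So $\mathcal L$ is bounded uniformly in $a$ on compact sets of $\zeta$, and both expectations are holomorphic.

It remains to rule out cancellation in the denominator. Let $\psi=\Gamma'/\Gamma$. For $\xi=s+it\in\Omega_\delta$ and $b\ge0$,
$$|\operatorname{Im}\psi(\xi+b)|=\sum_{j\ge0}\frac{|t|}{|\xi+b+j|^2}\le\delta s\Big(\frac1{s^2}+\frac1s\Big)\le3\delta .$$
Since $\Gamma(\xi+\alpha)/\Gamma(\xi)=\exp\int_0^\alpha\psi(\xi+b)\,db$, we get
$$|\arg\mathcal L|\le3\delta\Big(\sum_za_z+\sum_va_v\Big)\le6\delta\eta q^k\le1 .$$
Thus $\operatorname{Re}\mathcal L\ge|\mathcal L|/2>0$, and so $|\mathbb E\mathcal L|\ge\mathbb E|\mathcal L|/2>0$. Therefore $f$ is holomorphic and $|f|\le2\sqrt2<3$. ∎

### C.2 Proof of Theorem 4.3

Write $\eta=\eta_k$ and $\gamma=1/\log T$, with $T$ large. Let $\theta$ collect the rows at level $k-1$, so that $\theta$ lies in a product $\Theta$ of simplices. For $z=(v,m)$, let $\theta_z$ be entry $m$ of the parent row of $v$. Conjugacy gives
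$$F^*(x)(m)=\frac{n_{(u,m)}+\eta\,\mathbb E[\theta_{(u,m)}\mid x]}{n_u+\eta}. \tag{7}$$
We show that the posterior mean in (7) keeps moving at every scale of a single count. A rational function of low degree cannot follow it.

**Lemma C.1 (Prior mass).** For every $\theta^\circ\in\Theta$ and $0<r<1$, the event
$$\{\|\theta-\theta^\circ\|_\infty\le r,\ \ \min_z\theta_z\ge r/(4q)\}$$
has prior probability at least $cr^C$.

*Proof.* Mix each row of $\theta^\circ$ with the uniform row, giving the latter weight $r/2$. The ball in $\Theta$ of radius $r/(4q)$ around the resulting point lies in the event. Its volume is at least $cr^C$.

If $k\ge2$, condition on the rows at level $k-2$. With a fixed positive probability, all their entries are at least $1/(2q)$. In that case, and also when $k=1$, the rows of $\theta$ are independent Dirichlet vectors with parameters in a fixed compact subset of $(0,\infty)$. Their joint density on the ball is at least $cr^C$. ∎

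**Lemma C.2 (Posterior variance).** For all $x\in V^T$ and $z\in Z$, we have $\operatorname{Var}(\theta_z\mid x)\ge\gamma^C$.

*Proof.* The likelihood is proportional to $e^{\Phi(\theta)}\prod_{y\in\operatorname{supp}n}\theta_y$, where
$$\Phi(\theta)=\sum_{y\in Z}\sum_{i=1}^{n_y-1}\log(1+\eta\theta_y/i).$$
The function $\Phi$ is $\eta D(1+\log T)$-Lipschitz in the sup norm. Let $\theta^*$ maximize it on $\Theta$. The posterior normalizer is at most $e^{\Phi(\theta^*)}$.

Choose points $e^+,e^-\in\Theta$ with $z$-coordinates $1$ and $0$. Apply Lemma C.1 with $r=\gamma/4$ at the two centres $(1-\gamma)\theta^*+\gamma e^\pm$. On both events,
$$\Phi\ge\Phi(\theta^*)-C,\qquad \prod_{y\in\operatorname{supp}n}\theta_y\ge\big(\gamma/(16q)\big)^D.$$
So both have posterior probability at least $c\gamma^C$. The ranges of $\theta_z$ on the two events are separated by at least $\gamma/2$, which gives the claim. ∎

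**A one-parameter family.** For integers $1\le t\le\sqrt T$, let $x^{(t)}$ consist of $T-k-t$ copies of token $1$ followed by $k+t$ copies of token $2$. Write $y=(1,\dots,1)$ and $z=(2,\dots,2)$ in $Z$. Then $n_z=t$ and $n_y=T-2k-t$. The only other nonzero counts belong to the $k$ windows that cross the switch, and each equals one.

We claim that
$$\mathbb P(x^{(t)})\ge\gamma^C\,T^{-1}t^{-\eta}. \tag{8}$$
By Lemma C.1, with prior probability at least $c\gamma^C$ we have $\theta_y\ge1-\gamma$, and all entries of $\theta$ are at least $\gamma/(4q)$. Given such a $\theta$, the probability of $x^{(t)}$ is $q^{-k}$ times the following factors.

- The first run contributes $\prod_{i=0}^{n_y-1}\frac{i+\eta\theta_y}{i+\eta}\ge\frac12e^{-2\eta\gamma(1+\log T)}\ge c$.
- The switch contributes at least $c\gamma/T$.
- The next $k-1$ steps start from new contexts and contribute at least $c\gamma$ each.
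- The last run contributes at least $c\gamma\prod_{i=1}^{t-1}(1+\eta/i)^{-1}\ge c\gamma t^{-\eta}$.

This proves (8).

**The posterior mean keeps moving.** Let $g(t)=\mathbb E[\theta_z\mid x^{(t)}]$. Passing from $t$ to $t+1$ reweights the posterior by two factors, $t+\eta\theta_z$ and $1/(n_y-1+\eta\theta_y)$. The first raises the mean of $\theta_z$ by exactly
$$\frac{\eta\operatorname{Var}(\theta_z\mid x^{(t)})}{t+\eta g(t)}.$$
The second is constant up to a factor $1+O(1/T)$, so it moves the mean by $O(1/T)$. Since $t\le\sqrt T$, Lemma C.2 gives $g(t+1)-g(t)\ge\gamma^C/t$.

Also $g(t)\ge\operatorname{Var}(\theta_z\mid x^{(t)})$, because $\theta_z\in[0,1]$. Hence there is $\sigma=\gamma^{C}$ such that
$$\sigma\le g(t)\le1,\qquad g(t')-g(t)\ge\sigma\quad\text{whenever }2t\le t'\le\sqrt T. \tag{9}$$

**A scale without zeros or poles.** For an $H$-head counting circuit $F$, put
$$R(t)=\frac{(t+\eta)F(x^{(t)})(2)-t}{\eta}.$$
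The counts are affine in $t$, and $u$ is fixed. So $R$ is a rational function with numerator degree at most $H+1$ and denominator degree at most $H$.

Let $K=\lceil100H/\sigma\rceil$. If the constant in the bound on $H$ is small enough, then
$$K^{6H+5}\le(\log T)^{CH}\le\sqrt T.$$
We claim that $|R(t)-g(t)|>\sigma/4$ for some integer $1\le t\le K^{6H+5}$.

If $R\equiv0$, this follows from (9). Otherwise $R$ has at most $2H+1$ complex zeros and poles, counted with multiplicity. One of the $2H+2$ annuli
$$\{K^{3i}<|\zeta|\le K^{3i+3}\},\qquad 0\le i\le2H+1,$$
contains none of them. For that $i$, set $t_1=K^{3i+1}$ and $t_2=K^{3i+2}$.

For each zero or pole $\zeta$, consider $\log|(t_2-\zeta)/(t_1-\zeta)|$. It is within $4/K$ of $\log K$ if $|\zeta|\le K^{3i}$, and within $4/K$ of $0$ if $|\zeta|>K^{3i+3}$. Therefore, for some integer $j$,
$$\Big|\log|R(t_2)/R(t_1)|-j\log K\Big|\le\frac{4(2H+1)}K\le\frac\sigma8. \tag{10}$$

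Suppose that $|R-g|\le\sigma/4$ at both $t_1$ and $t_2$. Then (9) gives
$$1+\frac{2\sigma}5\le\frac{R(t_2)}{R(t_1)}\le\frac5{3\sigma}.$$
The logarithm of the ratio lies in $[\sigma/5,\ \log K-\log60]$. This contradicts (10) and proves the claim.

**Conclusion.** At the length $t$ given by the claim, (7) yields
$$\big|F(x^{(t)})(2)-F^*(x^{(t)})(2)\big|\ge\frac{\eta\sigma}{4(t+\eta)}.$$
There are finitely many candidates for $t$. So the same inequality holds, for some such $t$, for any limit of $H$-head circuits. By Pinsker's inequality, (8) and $t\le(\log T)^{CH}$,
$$\mathcal E_T(F)\ge2\,\mathbb P(x^{(t)})\Big(\frac{\eta\sigma}{4(t+\eta)}\Big)^2\ge T^{-1}(\log T)^{-CH}.\qquad∎$$

### C.3 Proof of Theorem 3.2(b)

Let $p=\lceil KT^{1/d}\rceil$, where the constant $K$ is chosen at the end. Since $d\ge2$, we have $p=o(T)$.

**A grid of feasible counts.** Give every coordinate of $n^\circ$ the value $\lfloor(T-k)/D\rfloor$, and add the remainder to the coordinate $(1,\dots,1)$. Then $\partial n^\circ=0$ and $\mathbf 1^\top n^\circ=T-k$. Fix a basis $\nu_1,\dots,\nu_d$ of $\mathcal N$ consisting of integer vectors, and dual linear forms $\nu_i^*$ on $\mathbb R^Z$.

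Let $h=\lfloor cT/p\rfloor$ with $c$ small. The points
$$n^\circ+h\sum_{i=1}^dj_i\nu_i,\qquad j\in\{0,\dots,p\}^d,$$
are positive integer circulations of total mass $T-k$. Each is the count vector of an Eulerian circuit based at any fixed context, so each is feasible.

**Many regular rules.** Define
$$y_i(\zeta)=\frac1{hp}\,\nu_i^*\Big(\frac{(T-k)\zeta}{\mathbf 1^\top\zeta}-n^\circ\Big).$$
These functions equal $j_i/p$ on the grid. On $\Omega_1^Z$ they are holomorphic and bounded by a constant $C_0$, because $|\zeta_z/\mathbf 1^\top\zeta|\le\sqrt2$.

On the disc of radius $C_0$, the $j$-th Lagrange polynomial for the nodes $0,1/p,\dots,1$ has modulus at most
$$\frac{(C_0+1)^pp^p}{j!\,(p-j)!}\le\big(2e(C_0+1)\big)^p.$$
Hence, for a constant $C_1$, every array of grid values in $[0,e^{-C_1p}]$ is interpolated by a real polynomial $\varphi$ in $y_1,\dots,y_d$ with $|\varphi|\le1/q$ on $\Omega_1^Z$.

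Set $F=\mathbf 1/q+\varphi\,(e_1-e_2)$ on counts of full support, and $F=\mathbf 1/q$ elsewhere. This is a $(1,1)$-regular rule.

**Counting.** Suppose that $\varepsilon\le e^{-2C_1p}/16$. Taking grid values that are multiples of $4\varepsilon$ gives at least $\varepsilon^{-(p+1)^d/2}$ regular rules, pairwise $4\varepsilon$ apart in sup norm. Their $\varepsilon$-implementations are pairwise at least $2\varepsilon$ apart.

A transformer of the given shape has $O(T)$ parameters. By (F2), the admissible parameter cube splits into at most $(T/\varepsilon)^{C_2T}$ pieces, on each of which the output varies by at most $\varepsilon$. For large $T$ we have $1/\varepsilon\ge T$, so there are at most $\varepsilon^{-2C_2T}$ pieces.

It follows that $(p+1)^d\le4C_2T$. This is false once $K^d>4C_2$. For such $K$ we conclude that
$$\log(1/\varepsilon)<2C_1p+\log16\le CT^{1/d}.\qquad∎$$
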